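# Edgeworth expansion for the $L_p$ distance of the kernel density estimator in length-biased data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $I_n(p)$ be the weighted $L_p$ distance, on a bounded interval, between a density and the kernel estimator of Jones (1991), computed from $n$ length-biased observations with bandwidth $h$. Fakoor and Zamini (2017) proved that $I_n(p)$ is asymptotically normal. Under weaker assumptions, and for every $1\le p<\infty$, we obtain a one-term Edgeworth expansion with explicit centering and scale depending on $n$. The main requirements are a compactly supported kernel of bounded variation, a locally bounded density that is small enough at the origin, a polynomially small bandwidth, and a bias of order at most $(nh)^{-1/2}$. The correction term never degenerates. When $nh^2$ exceeds a power of $\log n$, the best normal approximation therefore has Kolmogorov error of exact order $\sqrt h$. This covers every bandwidth allowed by Fakoor and Zamini and, for smooth densities, the optimal order $n^{-1/5}$.

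**KEYWORDS** Berry–Esseen bound; Edgeworth expansion; Ehrhard's inequality; kernel density estimator; $L_p$ distance; length-biased data.

**MATHEMATICS SUBJECT CLASSIFICATION** 62G07; 62G20; 60F05

## 1. Introduction

Let $f_n$ be a kernel estimator of a density $f$, with bandwidth $h=h_n$, and let $w$ be a weight function. The overall error of $f_n$ is often measured by

$$I_n(p)=\int |f_n(x)-f(x)|^p\,w(x)\,dx,\qquad 1\le p<\infty. \tag{1}$$

For the estimator of Rosenblatt (1956), the asymptotic normality of $I_n(2)$ goes back to Bickel and Rosenblatt (1973) and Hall (1984). Csörgő and Horváth (1988) treated all $p\ge1$. Poissonization later allowed weaker conditions; see Horváth (1991), Beirlant and Mason (1995) and Giné et al. (2003). Limit theorems that retain the bias are given by Lopuhaä and Musta (2018).

Less is known about the accuracy of the normal law. The case $p=2$ leads to quadratic forms, for which Edgeworth methods are available, as in Gao and Gijbels (2008). For other $p$, the closest work we know is Zaitsev (2014), on $\int|f_n-Ef_n|$ under ordinary sampling with $nh^2\to\infty$. For his most regular class of densities, his upper bound on the Prokhorov distance contains, up to logarithms, the terms $\sqrt h$, $(nh)^{-1/5}$ and $(nh^2)^{-1/2}$.

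In length-biased sampling, an item is observed with probability proportional to its size. Jones (1991) adapted the kernel estimator to this model. Fakoor and Zamini (2017) proved a central limit theorem for the resulting $I_n(p)$ on a bounded interval. They assume $p>1$, a smooth density with $f(x)=O(x^3)$ at the origin, and $n^{-B}\ll h\ll n^{-1/4}$ with $B<1/2$. Zamini (2017) gave a bootstrap version. Neither theorem provides a rate.

This article finds the leading error term in that central limit theorem. Under the assumptions of Sec. 2, which are weaker than those of Fakoor and Zamini, we prove for all $p\ge1$ a one-term Edgeworth expansion with remainder $o(\sqrt h)+(\log n)^C/\sqrt{nh}$. The centering and scale are explicit but depend on $n$. The coefficient of the correction is positive and of order $\sqrt h$. Thus, if $nh^2$ exceeds a power of $\log n$, the rate of normal approximation is exactly $\sqrt h$, and no other centering or scale improves its order. The results also hold for Rosenblatt's estimator with a compactly supported weight, where we know of no earlier expansion or exact rate for $p\neq2$.

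The proof compares $I_n(p)$ with a convex function of Gaussian noise. Convexity takes the place of Cramér's condition, and it keeps the third cumulant from vanishing. The concavity consequence of the inequality of Ehrhard (1983) that we use is the one exploited by Paouris and Valettas (2018), and our sign-change argument is in the spirit of van Zwet (1964). That the third cumulant of a convex Gaussian functional is nonnegative follows from Panchenko (2005) in special cases and from Chen (2023) in general. We need a quantitative lower bound, which we derive by stochastic calculus. Nourdin and Peccati (2009) obtain one-term expansions for Gaussian functionals by a different method.

Section 2 gives the notation and assumptions, and Sec. 3 the main results. The supporting lemmas are proved in the Appendix.

## 2. Preliminaries

Let $f$ be a density on $(0,\infty)$ with finite mean $\mu$, extended by zero to the negative axis. We observe independent variables $Y_1,\dots,Y_n$ with distribution $G$ and density $g(y)=yf(y)/\mu$. Put

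$$V(y)=\mu/y,\qquad v=Vf=V^2g,\qquad K_x(y)=K\Big(\frac{x-y}{h}\Big).$$

Jones' estimator is

$$f_n(x)=\frac{\sum_{i=1}^n V(Y_i)K_x(Y_i)}{h\sum_{i=1}^n V(Y_i)}, \tag{2}$$

in which the unknown $\mu$ cancels. From now on $I_n(p)$ is given by (1) and (2). Write

$$f_h(x)=h^{-1}\!\int K_xf,\qquad b=\sqrt{nh}\,(f_h-f),\qquad \mathcal S=\{w>0\},\qquad \beta_n=\sup_{\mathcal S}|b|.$$

### Assumptions

**C(1).** $w\ge0$ is bounded and measurable, and $\mathcal S\subset[0,T]$.

**K(1).** $K$ is of bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

**F(1).** $f$ is bounded on $(0,T']$ for some $T'>T$. On some interval, both $f$ and $w$ are bounded away from zero.

**F(2).** One of the following holds.

- (a) $w=0$ on $[0,2y_0]$ for some fixed $y_0>0$, and $EY_1^{-3}<\infty$.
- (b) $f(x)\le Cx^3$ on $(0,T']$, and $nh^2\ge1$. In this case we put $y_0=n^{-1/4}$.

**H(1).** $nh\to\infty$, $h=O(n^{-\delta})$ for some $\delta>0$, and $\beta_n=O(1)$.

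Theorem 2 uses one further assumption.

**F(3).** $\sqrt v$ is Lipschitz on a neighbourhood of the closure of $\mathcal S$, and $\beta_n\to0$.

If $f'$ is Lipschitz and $\int tK(t)\,dt=0$, then $\beta_n=O(\sqrt{nh^5})$. So H(1) allows $h\asymp n^{-1/5}$.

Let $W$ be Gaussian white noise with $EW(u)W(u')=\int uu'\,dG$. The Gaussian counterpart of $(nh)^{p/2}I_n(p)$ is

$$\tilde I_n=\int\big|\xi+b-\sqrt h\,Zf_h\big|^pw,\qquad \xi(x)=h^{-1/2}W(K_xV),\quad Z=W(V). \tag{3}$$

The term containing $Z$ reflects the random denominator in (2). Writing $\kappa_k$ for the $k$th cumulant, set

$$\tau_n^2=\operatorname{Var}\tilde I_n,\qquad \lambda_n=\kappa_3(\tilde I_n)/\tau_n^3.$$

The centering needs a Poisson correction. Let $\Pi$ be a Poisson process with intensity $nG$, and define

$$M(u)=n^{-1/2}\!\int u\,d(\Pi-nG),\qquad \bar\xi(x)=h^{-1/2}M(K_xV1_{(y_0,\infty)}),$$

$$e_n=E\tilde I_n+\int\big(E|\bar\xi+b|^p-E|\xi+b|^p\big)w. \tag{4}$$

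Let $N$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Let $\eta$ be the centered stationary Gaussian process with covariance $r(u)=\int K(t)K(t+u)\,dt/\|K\|_2^2$. With $\varpi=v^{p/2}w$, put

$$\sigma_1^2=\int\operatorname{Cov}(|\eta_0|^p,|\eta_u|^p)\,du,\qquad \gamma_1=\iint\operatorname{cum}(|\eta_0|^p,|\eta_u|^p,|\eta_{u'}|^p)\,du\,du',$$

$$m(p)=E|N|^p\,\|K\|_2^p\int\varpi,\qquad \sigma^2(p)=\sigma_1^2\,\|K\|_2^{2p}\int\varpi^2 .$$

The last two are the constants of Fakoor and Zamini (2017). Throughout, $c$ and $C$ are positive constants not depending on $n$, and $n$ is large.

## 3. Main results

**Theorem 1.** *Let $1\le p<\infty$, and assume C(1), K(1), F(1), F(2) and H(1). Then*

$$ch\le\tau_n^2\le Ch,\qquad c\sqrt h\le\lambda_n\le C\sqrt h.$$

*There is a constant $C_0$ such that the distribution function $H_n$ of $\{(nh)^{p/2}I_n(p)-e_n\}/\tau_n$ satisfies*

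$$\sup_x\Big|H_n(x)-\Phi(x)+\frac{\lambda_n}{6}(x^2-1)\varphi(x)\Big|\le o(\sqrt h)+\frac{(\log n)^{C_0}}{\sqrt{nh}}. \tag{5}$$

*If $e_n$ is replaced by $E\tilde I_n$, then (5) holds with last term $(\log n)^{C_0}/(\sqrt n\,h)$.*

*Proof.* Put

$$\Gamma=h^{-1/2}\tilde I_n,\qquad X_n=h^{-1/2}(nh)^{p/2}I_n(p),\qquad c_n=h^{-1/2}(e_n-E\tilde I_n).$$

Lemma 3 gives the bounds on $\tau_n$ and $\lambda_n$. Lemmas 1–3 show that the standardized $\Gamma$ has the expansion in (5) with remainder $o(\sqrt h)$. Lemma 5 transfers this expansion to $X_n-c_n$. Dropping $c_n$ changes the error by $O(|c_n|)$, which is bounded in Lemma 4. □

**Corollary 1.** *Under the assumptions of Theorem 1, let $nh^2\ge(\log n)^{2C_0+1}$. Then*

$$\sup_x|H_n(x)-\Phi(x)|\sim\frac{\lambda_n}{6\sqrt{2\pi}},$$

*and*

$$\inf_{a\in\mathbb R,\ s>0}\ \sup_x\Big|P\Big(\frac{I_n(p)-a}{s}\le x\Big)-\Phi(x)\Big|\asymp\sqrt h .$$

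*Proof.* The right side of (5) is $o(\lambda_n)$, and $|x^2-1|\varphi(x)$ is largest at $x=0$. This proves the first claim and the upper bound in the second.

By (5), the second difference of $\Phi^{-1}\circ H_n$ at the points $-1,0,1$ is $-\lambda_n/3+o(\lambda_n)$. For a normal distribution function it is zero. Since $\Phi^{-1}$ is locally Lipschitz, every normal distribution function differs from $H_n$ by at least $c\lambda_n$ at one of these points. □

Next we return to the limiting constants. Let $\omega(h)=\sup_{|t|\le2h}\int\{w(x+t)-w(x)\}^2dx$. This tends to zero, and it is $O(h)$ if $w$ is of bounded variation.

**Theorem 2.** *Assume F(3) in addition to the assumptions of Theorem 1. Then*

$$\sup_x\Big|P\Big(\frac{(nh)^{p/2}I_n(p)-m(p)}{\sqrt h\,\sigma(p)}\le x\Big)-\Phi(x)\Big|\le C\Big(\sqrt h+\frac{(\log n)^{C_0}}{\sqrt n\,h}+\frac{\beta_n^{p\wedge2}}{\sqrt h}+\omega(h)\Big), \tag{6}$$

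*and*

$$\frac{\lambda_n}{\sqrt h}\longrightarrow\frac{\gamma_1\int\varpi^3}{\big(\sigma_1^2\int\varpi^2\big)^{3/2}}>0. \tag{7}$$

*Proof.* Combine the last part of Theorem 1 with Lemma 6, noting that $\beta_n\le\sqrt h+\beta_n^2/\sqrt h$. The limit in (7) is positive because $\lambda_n\ge c\sqrt h$. □

**Remark 1.** The hypotheses of Theorem 1 of Fakoor and Zamini (2017), with $\sigma(p)>0$, imply ours after rescaling $K$. Indeed, their F(2) gives $f(x)\le Cx^3$ and makes $\sqrt v$ Lipschitz, and their smoothness conditions give $\beta_n=O(\sqrt{nh^5})$.

Their bandwidth conditions send the right side of (6) to zero, so their theorem follows, now also for $p=1$. Corollary 1 applies to every bandwidth they allow. If moreover $p\ge2$, $w$ is of bounded variation and $nh^3\ge(\log n)^{2C_0}$, the left side of (6) has exact order $\sqrt h$. At $h\asymp n^{-1/5}$, which they exclude, the best normal approximation has error of order $n^{-1/10}$, while the expansion (5) has error $o(n^{-1/10})$.

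**Remark 2.** In case (a), the proofs use only the following properties of $V$: $f=Vg$, $EV(Y_1)^3<\infty$, and $V$ is of bounded variation and bounded away from zero on $(y_0,T']$. Taking $V\equiv1$ gives the same results for Rosenblatt's estimator, when $w$ has compact support and $f$ is bounded near that support.

Also, $b$ enters only as a bounded deterministic function. With $b=0$, Theorem 1 holds for $\int|f_n-f_h|^pw$ without any smoothness of $f$.

We do not claim that (5) is sharp when $nh^2$ is below the threshold in Corollary 1, and we do not treat $\beta_n\to\infty$.

## Appendix

We begin with two general lemmas. Fix an orthonormal basis $(e_i)$ of $L^2(G)$. Call a function $U$ of $W$ *convex* if it has moments of all orders and each $U_d=E[U\mid W(e_1),\dots,W(e_d)]$ is a convex function, of polynomial growth, of these $d$ coordinates.

**Lemma 1.** *Let $U$ be convex and nonconstant.*

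*(i) The function $t\mapsto\Phi^{-1}(P(U\le t))$ is concave, with values in $[-\infty,\infty)$.*

*(ii) Define $A$ by $\langle Ae,e'\rangle=E[U\{W(e)W(e')-\langle e,e'\rangle\}]$. If $A$ is of trace class, then*

$$\operatorname{Var}U\ge\tfrac12\operatorname{tr}A^2,\qquad \kappa_3(U)\ge\tfrac14\operatorname{tr}A^3.$$

*Proof.* (i) Ehrhard's inequality states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it gives the concavity for $U_d$. This passes to the limit at continuity points, and then everywhere by right continuity. The value $+\infty$ does not occur, because a nonconstant convex function $U_d$ is unbounded above.

(ii) The variance bound is the contribution of the second Wiener chaos. For the other bound, condition on $d$ coordinates and apply the Ornstein–Uhlenbeck semigroup for a time $\epsilon$. Both sides converge as $d\to\infty$ and $\epsilon\to0$. So we may take $U=u(B_1)$, where $B$ is Brownian motion in $\mathbb R^d$ and $u$ is smooth and convex, with derivatives of polynomial growth.

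Let $m_t$, $u_t$ and $H_t$ be the conditional expectations, given the past of $B$ at time $t$, of $U-EU$, $\nabla u(B_1)$ and $\nabla^2u(B_1)$. Then $H_t\succeq0$ and $EH_t=A$. Itô's formula gives $\kappa_3(U)=3\int_0^1E[m_t|u_t|^2]\,dt$. As a function of $B_t$, the variable $|u_t|^2$ has gradient $2H_tu_t$. The Clark–Ocone formula and the martingale property of $H_t$ therefore give

$$\kappa_3(U)=6\iint_{s<t}E\langle H_tu_t,u_s\rangle\,ds\,dt=3E\langle H_1\bar u,\bar u\rangle,\qquad \bar u=\int_0^1u_t\,dt.$$

The vector $\zeta=\int_0^1(B_t-tB_1)\,dt$ is independent of $B_1$. It has covariance $I/12$, and $\operatorname{Cov}(B_t,\zeta)=\frac12t(1-t)I$. Hence $E\langle H_1A\zeta,A\zeta\rangle=\frac1{12}\operatorname{tr}A^3$. Gaussian integration by parts gives

$$E\langle H_1u_t,A\zeta\rangle=\tfrac12t(1-t)\,E\operatorname{tr}(AH_t^2)\ge\tfrac12t(1-t)\operatorname{tr}A^3,$$

since $EH_t^2\succeq A^2$. Expanding $E\langle H_1(\bar u-A\zeta),\bar u-A\zeta\rangle\ge0$ now yields $E\langle H_1\bar u,\bar u\rangle\ge\frac1{12}\operatorname{tr}A^3$. □

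**Lemma 2.** *Let $U_n$ have mean 0, variance 1 and distribution function $F_n$, with $\Phi^{-1}\circ F_n:\mathbb R\to[-\infty,\infty)$ concave. Suppose that $0<\lambda_n=\kappa_3(U_n)\to0$ and that $\kappa_k(U_n)=o(\lambda_n)$ for each $k\ge4$. Then*

$$\sup_x\Big|F_n(x)-\Phi(x)+\frac{\lambda_n}6(x^2-1)\varphi(x)\Big|=o(\lambda_n).$$

*Proof.* Put $D_n=(\Phi-F_n)/\lambda_n$ and $D=(x^2-1)\varphi/6$. The moment–cumulant formula gives

$$EU_n^k=EN^k+\lambda_n\tbinom k3EN^{k-3}+o(\lambda_n).$$

Integrating by parts, $\int x^kD_n\to\int x^kD$ for every $k\ge0$. Also $F_n\to\Phi$, by the method of moments.

The function $d_n(x)=x-\Phi^{-1}(F_n(x))$ is convex and has the sign of $D_n$. So $\{D_n<0\}$ is an interval, and there is a polynomial $P_n$ of degree at most two, with coefficient vector of norm one, such that $P_nD_n\ge0$. It suffices to argue along a subsequence on which $P_n\to P$.

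The moments of the nonnegative measures $P_nD_n\,dx$ converge to those of $PD\,dx$. These measures are therefore tight. Any weak limit has finite exponential moments and the same Fourier transform as $PD\,dx$. Thus $P_nD_n\,dx\to PD\,dx$ weakly. In particular $PD\ge0$, which forces $P=c(x^2-1)$ with $c>0$. It follows that

$$\lim_{a\to\infty}\limsup_n\int_{|x|\ge a}x^2|D_n|\,dx=0. \tag{A.1}$$

Let $q_n=d_n/\lambda_n$. Locally uniformly, $D_n=(1+o(1))\varphi q_n$. On any compact interval avoiding $\pm1$, the function $q_n$ therefore eventually has constant sign, and its integral converges to that of $(x^2-1)/6$. Being convex, the $q_n$ are then locally bounded and equicontinuous. They converge locally uniformly to $(x^2-1)/6$, and so $D_n\to D$ locally uniformly.

It remains to control the tails. For large $n$, the function $d_n$ is positive and increases with $|x|$ on each of the half-lines $x\ge2$ and $x\le-2$. If $x\ge2$ and $x\le y\le x+1/x$, then

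$$\lambda_nD_n(y)\ge\Phi(y)-\Phi(y-d_n(x))\ge e^{-2}\lambda_nD_n(x).$$

If $x\le-2$ and $x-1/|x|\le y\le x$, log-concavity of $\Phi$ gives $D_n(y)\ge D_n(x)\Phi(y)/\Phi(x)\ge cD_n(x)$. In both cases $0\le D_n(x)\le C|x|\int_{|y|\ge|x|}|D_n|$, and (A.1) completes the proof. □

From here on the assumptions of Theorem 1 hold, and $x$ ranges over $\mathcal S$. Let $\chi(a)=|a|^p$, with nondecreasing derivative $\chi'(a)=p|a|^{p-1}\operatorname{sgn}a$. We repeatedly use

$$|\chi(a)-\chi(a')|\le C|a-a'|(1+|a|+|a'|)^{p-1}.$$

Put $s(x)^2=\operatorname{Var}\xi(x)=h^{-1}\int K_x^2v$. Since $f=\sqrt{vg}$, and $v$ and $g$ are bounded near $\mathcal S$, the Cauchy–Schwarz inequality gives

$$|f_h(x)|\le Cs(x)\le C;\qquad\text{in case (b), also } s(x)\le C(x+h). \tag{A.2}$$

When $s(x)>0$, Gaussian integration by parts shows that $\theta_x(a)=E\chi(\xi(x)+a)$ satisfies

$$|\theta_x^{(k)}(a)|\le Cs(x)^{1-k}(1+|a|)^{p-1},\qquad k=1,2,3. \tag{A.3}$$

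For a random field $u$, a set $I$ and a real number $z$, define

$$\Psi_I(u,z)=h^{-1/2}\int_I\chi\big(u+b-\sqrt h\,zf_h\big)w,\qquad \Psi_I^\circ(u,z)=\Psi_I(u,z)-E\Psi_I(u,z).$$

The expectation is taken before any random value of $z$ is substituted, and $I$ is omitted when it is $[0,T]$. Let $\Theta(z)=E\Psi(\xi,z)$. Then $\Gamma=\Psi(\xi,Z)$ is convex, and $c_n=E\Psi(\bar\xi,0)-\Theta(0)$.

Points with $s(x)=0$ have $f_h(x)=0$ and do not affect derivatives in $z$. Hence (A.2) and (A.3) give

$$\Theta'(z)=a_n+\sqrt h\,\alpha_nz+O\big(h(1+|z|)^{p+1}\big), \tag{A.4}$$

where $a_n=-\int\theta_x'(b)f_hw$ and $\alpha_n=\int\theta_x''(b)f_h^2w$ are bounded.

**Lemma 3.** *We have $c\le\operatorname{Var}\Gamma\le C$ and $c\sqrt h\le\kappa_3(\Gamma)\le C\sqrt h$. For each $k\ge4$, $\kappa_k(\Gamma)=o(\sqrt h)$.*

*Proof.* Let $\Psi'(z)=-\int\chi'(\xi+b-\sqrt hzf_h)f_hw$, the derivative of $\Psi(\xi,z)$, and set

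$$Z'=h^{-1/2}(\Psi'(0)-a_n),\qquad X=\Psi^\circ(\xi,0)+a_nZ.$$

The variable $U=\chi'(\xi+b-\sqrt hzf_h)-\chi'(\xi+b)$ has a nonrandom sign. So $E|U|\le C\sqrt h(1+|z|)^p$, by (A.2) and (A.3). Also $\|U\|_{2q}\le C(1+|z|)^p$ for each fixed $q\ge2$. By Hölder's inequality, $\|U\|_q\le Ch^\epsilon(1+|z|)^p$ for some $\epsilon=\epsilon(q)\in(0,1/2]$.

The field $\xi$ has dependence range $2h$. Cut the integral into cells of length $h$, and apply the Marcinkiewicz–Zygmund inequality and (A.4). This shows that $\varrho(z)=\Psi'(z)-a_n-\sqrt h(Z'+\alpha_nz)$ satisfies

$$\|\varrho(z)\|_q\le Ch^{1/2+\epsilon}(1+|z|)^{p+1}.$$

Moreover, $\|\int_0^Z\varrho\|_q\le\int P(|Z|\ge|z|)^{1/(2q)}\|\varrho(z)\|_{2q}\,dz$. Hence, in every $L^q$,

$$\Gamma=\Theta(0)+X+\sqrt h\,Q+o(\sqrt h),\qquad Q=ZZ'+\tfrac12\alpha_nZ^2. \tag{A.5}$$

Apart from an independent Gaussian term, $(X,Z,Z')$ is a sum of $O(1/h)$ centered vectors with bounded dependence range and $L^q$ norms $O(\sqrt h)$. Its joint cumulants of order $k\ge2$ are therefore $O(h^{k/2-1})$. So its moments differ by $o(1)$ from those of the Gaussian vector with the same covariance. For that vector, a joint cumulant of the quadratic form $Q$ with three or more copies of $X$ vanishes.

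By (A.5) and multilinearity, $\kappa_k(\Gamma)=o(\sqrt h)$ for $k\ge4$, $\operatorname{Var}\Gamma=\operatorname{Var}X+O(\sqrt h)$, and

$$\kappa_3(\Gamma)=\kappa_3(X)+3\sqrt h\operatorname{Cov}(X,Z)\{2\operatorname{Cov}(X,Z')+\alpha_n\operatorname{Cov}(X,Z)\}+o(\sqrt h). \tag{A.6}$$

This proves the upper bounds.

For the lower bounds, put $\psi_x=h^{-1/2}K_xV-\sqrt hf_h(x)V$. The operator of Lemma 1 is

$$A=h^{-1/2}\int\pi(x)\,\psi_x\otimes\psi_x\,w(x)\,dx,$$

where $\pi(x)\ge0$ is the second derivative of $a\mapsto E\chi(W(\psi_x)+a)$ at $b(x)$. It is of trace class, since $\pi(x)\|\psi_x\|^2$ is bounded as in (A.3).

Take a compact interval $J$ in the interior of the interval in F(1). On $J$ we have $\|\psi_x\|\asymp1$, and so $\pi\ge c$. Thus

$$A\succeq A_0=c\,h^{-1/2}\int_J\psi_x\otimes\psi_x\,dx.$$

By continuity of translations of $K$ in $L^2$, we have $\langle\psi_x,\psi_y\rangle\ge c$ for $x,y\in J$ with $|x-y|\le ch$. Hence $\operatorname{tr}A_0^2\ge c$, while $\operatorname{tr}A_0\le Ch^{-1/2}$. Therefore $\operatorname{tr}A^2\ge c$, and

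$$\operatorname{tr}A^3\ge\operatorname{tr}A_0^3\ge(\operatorname{tr}A_0^2)^2/\operatorname{tr}A_0\ge c\sqrt h.$$

Lemma 1 gives the lower bounds. □

Near the origin the observations are too sparse for an accurate pathwise approximation, so we separate that region. Let $y_1$ be the point of $y_0+h\mathbb Z$ nearest to $(\log n)^{-C_1}$, where $C_1$ is a large constant. Let $\mathcal N=(0,y_1]$ in case (b) and $\mathcal N=\emptyset$ in case (a). Write $\Psi_<$, $\Psi_0$ and $\Psi_>$ for $\Psi_I$ with $I=[0,y_1-h]$, $(y_1-h,y_1+h)$ and $[y_1+h,T]$. The first two vanish in case (a). Define

$$Z^*=W(V1_{\mathcal N^c}),\qquad \Gamma^*=\Psi_>^\circ(\xi,Z^*)+\Theta(Z^*),$$

$$R=\Psi_<^\circ(\xi,0)+a_nW(V1_{\mathcal N}),\qquad \bar R=\Psi_<^\circ(\bar\xi,0)+a_nM(V1_{\mathcal N\cap(y_0,\infty)}).$$

The variable $\Gamma^*$ is convex, being $\Psi_>(\xi,Z^*)$ plus a deterministic convex function of $Z^*$. Below, $\epsilon_n$ denotes a quantity of the form $o(\sqrt h)+(\log n)^C/\sqrt{nh}$.

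**Lemma 4.** *The sample, $\Pi$ and $W$ can be defined on one probability space so that:*

*(i) $\Gamma^*$ is independent of $(R,\bar R)$;*

*(ii) $\|\Gamma-\Gamma^*-R\|_q=o(\sqrt h)$ for each fixed $q$;*

*(iii) outside an event of probability at most $\epsilon_n$, both $|\Gamma-\Gamma^*-R|$ and $|X_n-c_n-\Gamma^*-\bar R|$ are at most $\epsilon_n$.*

*Moreover, $|c_n|\le o(\sqrt h)+(\log n)^C/(\sqrt n\,h)$.*

*Proof.* Write $a\lesssim a'$ for $a\le C(\log n)^Ca'$. Write $U=O_*(a)$ if $\|U\|_q\le C(q\log n)^Ca$ for all $q\ge2$, uniformly in the parameters involved. None of these exponents depends on $C_1$. If $U=O_*(a)$, then $|U|\lesssim a$ outside an event of probability $n^{-10}$. A maximum of polynomially many such variables is again $O_*(a)$.

Put $\rho=n^{-1/4}+(nh)^{-1/2}$. Since $n^{-1/4}$ is the geometric mean of $\sqrt h$ and $(nh)^{-1/2}$, any quantity $\lesssim\rho$ is at most $\epsilon_n$. In proving the bound for $X_n$ we may assume that $nh$ exceeds a large power of $\log n$, since that bound is otherwise trivial.

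For independent centered variables, Theorem 6.20 of Ledoux and Talagrand (1991) gives

$$\Big\|\sum U_j\Big\|_q\le Cq\Big(\Big\|\sum U_j\Big\|_2+\big\|\max|U_j|\big\|_q\Big).$$

We use it as follows. Let $u,u'=O_*(1)$ be fields with joint dependence range $4h$, and let $|z|,|z'|\le2\log n$. Suppose that $\Delta=u-u'-\sqrt h(z-z')f_h$ is $O_*(a)$ on $I$. Cut $I$ into cells of length $h$, and split the cells into a bounded number of independent families. We obtain

$$\Psi_I^\circ(u,z)-\Psi_I^\circ(u',z')=O_*\Big(\sqrt h\,a+\Big(\int_{I\cap\mathcal S}E\Delta^2\Big)^{1/2}+n^{-2}\Big). \tag{A.7}$$

These functions are Lipschitz in $z,z'$ with constant $O_*(1)$. Using a grid of mesh $1/n$, such bounds hold simultaneously for all $|z|,|z'|\le2\log n$, up to an extra $O_*(1/n)$. Random arguments may therefore be substituted.

*Step 1: construction.* Divide $(y_0,T']$ into blocks $B_j$ by the grid $y_0+h\mathbb Z$. Let $\mathcal O=(T',\infty)$ in case (b), and $\mathcal O=(0,y_0]\cup(T',\infty)$ in case (a). We couple $\Pi$ and $W$ independently on each block and on $\mathcal O$. In case (b), we take them independent on $(0,y_0]$. This gives (i).

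By Komlós et al. (1975), a unit Poisson process $\mathcal P$ and a Brownian motion $B$ can be coupled so that

$$P\Big(\sup_{t\le L}|\mathcal P(t)-t-B(t)|>C\log(2+L)+y\Big)\le Ce^{-y/C};$$

see also Ethier and Kurtz (1986, Sec. 7.5). On each block we may thus make the supremum of $|(M-W)(1_J)|$ over subintervals $J$ equal to $O_*(n^{-1/2})$. Put $\ell(x)=1/\max(y_0,x-2h)$. Integration by parts gives

$$\bar\xi(x)-\xi(x)=O_*\big((nh)^{-1/2}\ell(x)\big),\qquad (M-W)(V1_{B_j})=O_*\big(n^{-1/2}\ell(\inf B_j)\big). \tag{A.8}$$

In case (b), the part of $\xi(x)$ coming from $(0,y_0]$ also obeys the first bound. It vanishes for $x>y_0+h$, and its standard deviation is at most $Cy_0\le C(nh)^{-1/2}/y_0$. We shall use

$$(nh)^{-1/2}\ell\le C,\qquad n^{-1/2}\ell\le Cn^{-1/4},\qquad \int_0^T\ell\le C(h/y_0+\log n).$$

The variable $M(V1_{\mathcal O})$ is a normalized sum of $n$ independent copies of a fixed variable with finite third moment. Its distribution function is therefore within $Cn^{-1/2}$, in $L^1$, of the normal one with the same variance (Goldstein, 2010). On $\mathcal O$ we choose a coupling with $E|(M-W)(V1_{\mathcal O})|\le Cn^{-1/2}$.

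Give the points of $\Pi$ independent uniform arrival times in $[0,n]$, and continue the process independently after time $n$. We obtain Poisson processes $\Pi_t$ with intensity $tG$ and $\Pi_n=\Pi$. The first $n$ arrivals form the sample. Define $\xi_t$, $\bar\xi_t$ and $Z_t$ by applying $n^{-1/2}(\Pi_t-tG)$ to $h^{-1/2}K_xV$, $h^{-1/2}K_xV1_{(y_0,\infty)}$ and $V$.

Let $\mathcal T=\{t\in n^{-1}\mathbb Z:|t-n|\le\sqrt n\log n\}$. For $t\in\mathcal T$, Bernstein's inequality for Poisson integrals gives $\bar\xi_t=O_*(1)$ and

$$\bar\xi_t-\bar\xi=O_*\big(n^{-1/4}+(nh)^{-1/2}\ell\big),\qquad E(\bar\xi_t-\bar\xi)^2\lesssim n^{-1/2}. \tag{A.9}$$

*Step 2: expectations.* For $t'<t$, we have $E[\bar\xi_t\mid\Pi_{t'}]=\bar\xi_{t'}$ and $E[\bar\xi_{t'}\mid\Pi_t]=(t'/t)\bar\xi_t$. Jensen's inequality gives

$$E\chi(\bar\xi_{t'}+a)\le E\chi(\bar\xi_t+a)\le E\chi\big((t/t')\bar\xi_{t'}+a\big).$$

Hence $|E\Psi(\bar\xi_t,z)-E\Psi(\bar\xi,z)|\lesssim(nh)^{-1/2}$ for $t\in\mathcal T$ and $|z|\le2\log n$.

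By (A.8), $|\bar\xi(x)-\xi(x)|\le d(x)\lesssim(nh)^{-1/2}\ell(x)$ outside an event of probability $n^{-10}$, with $d$ deterministic. For bounded $a$, monotonicity of $\chi'$ and (A.3) give

$$E|\chi'(\bar\xi+a)-\chi'(\xi+a)|\lesssim\theta_x'(a+d)-\theta_x'(a-d)+n^{-2}\lesssim d/s(x)+n^{-2}.$$

By (A.2), the derivative of $E\Psi(\bar\xi,z)-\Theta(z)$ is thus $\lesssim\int d+n^{-2}\lesssim\rho$. Consequently

$$|E\Psi(\bar\xi_t,z)-\Theta(z)-c_n|\lesssim\rho\qquad(t\in\mathcal T,\ |z|\le2\log n). \tag{A.10}$$

Also (A.8) gives $|c_n|\lesssim h^{-1/2}(nh)^{-1/2}\int\ell\lesssim(\sqrt n\,h)^{-1}+n^{-1/4}$, which is the last claim.

*Step 3: return to a fixed sample size.* Outside an event of probability $\lesssim n^{-1/4}$, all of the following hold.

- For some $t\in\mathcal T$, the process $\Pi_t$ is exactly the sample. Indeed, it equals the sample during an exponential holding time that starts at the $n$th arrival.
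- No point with $V>n^{1/4}$ arrives within time $\sqrt n\log n$ of $n$. This uses $EV(Y_1)^3<\infty$.
- In case (b), $\Pi_{2n}$ has no point in $(0,y_0]$. This uses $nG(y_0)\le Cn^{-1/4}$.
- $|(M-W)(V1_{\mathcal O})|\le n^{-1/4}$ and $|Z|,|Z^*|\le\log n$.

We work on this event, intersected with those on which the $O_*$ bounds hold.

Apply Bernstein's inequality to $V1_{\{V\le n^{1/4}\}}$, and note that $EV1_{\{V>n^{1/4}\}}\le Cn^{-1/2}$. This gives $\max_{\mathcal T}|Z_t-Z_n|\lesssim n^{-1/4}$. In case (b) we have $\int_0^{y_0}f\le C/n$, so $(0,y_0]$ contributes $O(n^{-1/2})$ to $Z_n$. Summing the independent centered errors in (A.8) over the blocks outside $\mathcal N$, we get

$$\big|Z_t-Z^*-M(V1_{\mathcal N\cap(y_0,\infty)})\big|\lesssim\rho/y_1. \tag{A.11}$$

Both $M(V1_{\mathcal N\cap(y_0,\infty)})$ and $W(V1_{\mathcal N})$ are $O_*(y_1)$. In particular, $|Z_t|\le2\log n$.

For the time $t$ at which $\Pi_t$ is the sample, (2) gives the identity

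$$\sqrt{nh}\,(f_n-f)=b+S^{-1}\big(\xi_t-\sqrt h\,Z_tf_h\big),\qquad S=t/n+n^{-1/2}Z_t.$$

Here $|S-1|\lesssim n^{-1/2}$. In case (a), $\xi_t=\bar\xi_t$ on $\mathcal S$. In case (b), $\bar\xi_t-\xi_t=t(nh)^{-1/2}\int_0^{y_0}K_xf$, which is bounded and has $L^1$ norm $O(\sqrt{h/n})$. It follows that $|X_n-\Psi(\bar\xi_t,Z_t)|\lesssim\rho$.

By (A.7) and (A.9), $\Psi^\circ(\bar\xi_t,z)-\Psi^\circ(\bar\xi,z)=O_*(n^{-1/4})$, simultaneously in $t$ and $z$. With (A.10), this gives

$$|X_n-c_n-\Psi^\circ(\bar\xi,Z_t)-\Theta(Z_t)|\lesssim\rho. \tag{A.12}$$

*Step 4: separation of the origin.* For $|z|\le2\log n$ and $u\in\{\xi,\bar\xi\}$, the bounds (A.2) and (A.7) give

$$\Psi_<^\circ(u,z)-\Psi_<^\circ(u,0)=O_*(\sqrt h\,y_1),\qquad \Psi_0^\circ(\xi,z)=O_*(\sqrt h\,y_1).$$

For the second bound we compare with the zero field. By (A.7) and (A.8), replacing $\bar\xi$ by $\xi$ in $\Psi_0^\circ+\Psi_>^\circ$ costs $O_*(\rho/y_1)$. Put $\Lambda(z)=\Psi_>^\circ(\xi,z)+\Theta(z)-a_nz$. Then

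$$\Psi^\circ(u,z)+\Theta(z)=\Psi_<^\circ(u,0)+\Lambda(z)+a_nz+O_*\big(\sqrt h\,y_1+1_{\{u=\bar\xi\}}\,\rho/y_1\big). \tag{A.13}$$

By (A.4) and (A.7), $\Lambda(z)-\Lambda(z')=O_*(\sqrt h|z-z'|+1/n)$. Also $\Gamma^*=\Lambda(Z^*)+a_nZ^*$.

Taking $u=\xi$ and $z=Z$ in (A.13) shows that $\Gamma-\Gamma^*-R=O_*(\sqrt h\,y_1)$ on the event $\{|Z|,|Z^*|\le\log n\}$. The complement has probability smaller than any power of $1/n$, so it does not affect fixed moments. Taking $u=\bar\xi$ and $z=Z_t$, and using (A.11) and (A.12), gives

$$|X_n-c_n-\Gamma^*-\bar R|\lesssim\sqrt h\,y_1+\rho/y_1.$$

Choosing $C_1$ larger than the logarithmic exponents in these bounds proves (ii) and (iii). □

**Lemma 5.** *We have $\sup_x|P(X_n-c_n\le x)-P(\Gamma\le x)|\le\epsilon_n$.*

*Proof.* Split $\mathcal N$ into cells of the grid $y_0+h\mathbb Z$, with left endpoints $x_j\ge0$. Correspondingly, write $R=\sum R_j$ and $\bar R=\sum\bar R_j$. These sums are empty in case (a). The pairs $(R_j,\bar R_j)$ are centered and 2-dependent.

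There are $O(y_1/h)$ cells, and $\|R_j\|_q=O(\sqrt h)$. So $\kappa_k(R)=O(y_1h^{k/2-1})$ for $k\ge2$. By Lemma 4(i) and (ii),

$$\kappa_k(\Gamma^*)=\kappa_k(\Gamma)-\kappa_k(R)+o(\sqrt h).$$

Thus $\Gamma^*$ satisfies the conclusions of Lemma 3. By Lemmas 1 and 2, its distribution function is uniformly within $o(\sqrt h)$ of an Edgeworth function $\mathcal E$ whose first two derivatives are bounded uniformly in $n$. By Lemma 4(i) and (iii),

$$|P(X_n-c_n\le x)-E\mathcal E(x-\bar R)|+|P(\Gamma\le x)-E\mathcal E(x-R)|\le\epsilon_n.$$

Put $D_j=\bar R_j-R_j$. The derivative of $E\mathcal E(x-R-t(\bar R-R))$ with respect to $t\in[0,1]$ is

$$-\sum_jE\big[D_j\,\mathcal E'(x-R-t(\bar R-R))\big].$$

The $j$th expectation becomes zero if the cells $i$ with $|i-j|\le2$ are deleted from the argument of $\mathcal E'$. Hence

$$|E\mathcal E(x-\bar R)-E\mathcal E(x-R)|\le C\sum_j\|D_j\|_2\sum_{|i-j|\le2}\big(\|R_i\|_2+\|\bar R_i\|_2\big).$$

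By (A.2) and $E\bar\xi(x)^2\le s(x)^2$, the inner sum is $\lesssim\sqrt h(x_j+h)$. By (A.8), $\|D_j\|_2\lesssim n^{-1/2}\ell(x_j)$. This also holds for cells inside $(0,y_0]$, where the Gaussian increment has standard deviation $O(\sqrt h\,y_0)$.

Finally, $(x_j+h)\ell(x_j)\le C$ when $x_j\ge4h$, and it is at most $Ch/y_0$ for the boundedly many other cells. The double sum is therefore $\lesssim(nh)^{-1/2}+n^{-1/4}$, which is at most $\epsilon_n$. □

**Lemma 6.** *If F(3) also holds, then*

$$E\tilde I_n=m(p)+O(h+\beta_n^{p\wedge2}),\qquad \tau_n^2/h=\sigma^2(p)+O\big(\sqrt h+\beta_n+\omega(h)\big),$$

*and $\kappa_3(\Gamma)/\sqrt h\to\gamma_1\|K\|_2^{3p}\int\varpi^3$.*

*Proof.* As in (A.2), $h^{-1}|\int K_xv|\le Cs(x)$. Hence $\|\psi_x\|^2=s(x)^2(1+O(h))$. By F(3), $s(x)=\|K\|_2\sqrt{v(x)}+O(h)$. For bounded $s$ and $b$, symmetry of $N$ gives

$$\big|E|sN+b|^p-E|sN|^p\big|\le C|b|^{p\wedge2}.$$

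This proves the first claim.

Represent $W(u)$ as $\int u\sqrt g\,dB$, with $B$ a two-sided Brownian motion, and take $\eta_{x/h}=(\|K\|_2\sqrt h)^{-1}\int K_x\,dB$. By F(3), $\xi(x)-\|K\|_2\sqrt{v(x)}\,\eta_{x/h}$ is $O(h)$ in every $L^q$. Since $\theta_x'(0)=0$, (A.2) and (A.3) give $a_n=O(\beta_n)$. Put

$$X^0=h^{-1/2}\|K\|_2^p\int\big(|\eta_{x/h}|^p-E|N|^p\big)\varpi(x)\,dx.$$

The decomposition into cells used in Lemma 3 now gives $\|X-X^0\|_2=O(h+\beta_n)$ and $\kappa_3(X)-\kappa_3(X^0)=o(\sqrt h)$. As $X^0$ is even in $B$ and $Z$ is odd, $\operatorname{Cov}(X,Z)\to0$. By (A.6), $\kappa_3(\Gamma)=\kappa_3(X^0)+o(\sqrt h)$.

Stationarity gives

$$\operatorname{Var}X^0=\|K\|_2^{2p}\int_{-2}^2\operatorname{Cov}(|\eta_0|^p,|\eta_u|^p)\int\varpi(x)\varpi(x+hu)\,dx\,du.$$

The inner integral equals $\int\varpi^2-\frac12\int\{\varpi(x+hu)-\varpi(x)\}^2dx$, which is $\int\varpi^2+O(h+\omega(h))$. This proves the second claim. Likewise,

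$$\frac{\kappa_3(X^0)}{\sqrt h}=\|K\|_2^{3p}\iint\operatorname{cum}(|\eta_0|^p,|\eta_u|^p,|\eta_{u'}|^p)\int\varpi(x)\varpi(x+hu)\varpi(x+hu')\,dx\,du\,du'.$$

The cumulant is bounded and vanishes unless $|u|,|u'|\le4$. Continuity of translations in $L^3$ gives the third claim. □
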